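# Sharp Limits on Conditional False-Alarm Calibration for High-Dimensional Detection in Gaussian Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robinson, Malinas, and Hero gave consistent estimates of the false-alarm and detection rates of a shrinkage adaptive matched filter, conditional on its training data. We determine how accurate such statements can be made. We assume circular complex Gaussian interference, a uniformly random signal direction, and a dimension $p$ and training size $n$ with $p/n\to\gamma\ne1$. Guarantees are required for all well-conditioned covariance sequences with a given limiting spectrum. For every detector, linear or not, with the asymptotic power of optimal shrinkage, we prove a lower bound of order $1/n$ on the mean squared error of any estimate of its conditional rates. The constant is explicit and attained. For the false-alarm rate it vanishes only when the limiting spectrum is white. We then find the best asymptotic power of any detector whose conditional false-alarm rate equals $\alpha+O_P(n^{-r})$. This power is a step function of $r$ that drops strictly just after every multiple of $1/2$. For large $r$, it passes from $\alpha$ to $1$ at an output signal-to-interference ratio of $(4+o(1))r$.

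## I. Introduction

This paper concerns detectors that are trained once and then used many times. A detector receives signal-free training vectors $X=[x_1,\dots,x_n]$ with unknown covariance $R_n$, a unit signal vector $\mu\in\mathbb C^p$, and a test vector $y$ with mean $a\mu$ and covariance $R_n$. It declares $a\neq0$ with probability $\varphi_n(X,\mu,y)$. Once $X$ has been collected, the user experiences the conditional rate
$$
p_a^n=\mathbb E[\varphi_n(X,\mu,y)\mid X,\mu].
$$
This is the false-alarm rate if $a=0$ and the detection rate otherwise. It is random, and it depends on $R_n$.

The classical detector is the adaptive matched filter (AMF), which thresholds $|\mu'\hat R^{-1}y|^2/\mu'\hat R^{-1}\mu$. Here a prime denotes conjugate transpose. For Gaussian data and $\hat R=S_n:=XX'/n$, its distribution theory is in [10], [11]. When $p$ is comparable to $n$, the sample covariance $S_n$ performs poorly. Robinson, Malinas, and Hero [13] therefore use the nonlinear eigenvalue shrinkage of [5], [6]. Their main theorem has three parts: $p_0^n$ converges to the nominal level, $p_a^n$ can be estimated consistently, and no admissible shrinkage estimator gives more power. It has no rates. We ask how far the first two parts can be sharpened, and what that costs in the third.

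Several results bear on this question. First-order limits for regularized detectors appear in [3], [21]. Robinson and Latimer [12] obtain convergence rates for the shrunken eigenvalues under additional regularity. Cheng, Chen, and Song [2] prove a local minimax bound on beamforming loss in fixed dimension. Calibration on a separate sample gives training-conditional guarantees with a square-root error [20]. In linear regression, cross-validation fails to track the fluctuations of the conditional error [1]. We know of no lower bound on the accuracy of $p_a^n$ that covers general detectors in the proportional regime.

We make two contributions. The first is the exact asymptotic mean squared error with which a detector of full power can know its conditional rates. The shrinkage AMF attains it after one scalar correction. The second is the exact power available at every polynomial rate of false-alarm calibration. Both converses cover all measurable detectors.

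Some of the tools are borrowed. Passing to a limit experiment is Le Cam's method [17, Ch. 15]. Adding a few observations so that one more changes little resembles the pinning argument of [9]. Cancelling a nuisance error to high order is a form of higher-order Neyman orthogonality [8], and the resulting extremal problem is of Markov–Krein type [4].

## II. Assumptions and Main Result

Fix $\alpha\in(0,1)$ and $t=\log(1/\alpha)$. Fix $0<\underline T<\overline T$ and a probability measure $H$ whose support is a finite union of compact intervals, possibly degenerate, inside $(\underline T,\overline T)$. We work in the Gaussian case of the model of [13]:

- **(H1)** The vectors $x_1,\dots,x_n,y-a\mu$ are i.i.d. circular complex Gaussian with mean zero and covariance $R_n$.
- **(H2)** The dimension $p=p_n$ satisfies $p/n\to\gamma\in(0,1)\cup(1,\infty)$.
- **(H3)** The sequence $(R_n)$ belongs to the class $\mathcal R$ of nonrandom Hermitian sequences whose eigenvalues lie in $[\underline T,\overline T]$ and whose empirical spectral distributions converge weakly to $H$.
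- **(H4)** The vector $\mu$ is uniform on the unit sphere and independent of the vectors in (H1).

We need the following facts from random matrix theory. The spectral distribution of $S_n$ converges to a law $F$. This law has mass $(1-1/\gamma)_+$ at zero, and otherwise has a continuous density with compact support in $(0,\infty)$. Its Stieltjes transform $m$ extends continuously from the upper half-plane to $\mathbb R\setminus\{0\}$ [15]. The function $\underline m(z)=\gamma m(z)-(1-\gamma)/z$ satisfies
$$
z=-\frac1{\underline m}+\gamma\int\frac{\tau\,dH(\tau)}{1+\tau\underline m}.\tag{1}
$$
For $\lambda>0$ in the support of $F$, put
$$
\delta(\lambda)=\frac{\lambda}{|1-\gamma-\gamma\lambda m(\lambda)|^2},\qquad
\psi(\lambda)=\frac{1-\gamma-2\gamma\lambda\operatorname{Re}m(\lambda)}{\lambda}.
$$
If $\gamma>1$, put $\delta(0)=1/((\gamma-1)\underline m(0))$.

By [5, Theorems 4 and 5], for bounded, $F$-almost everywhere continuous $g$,
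$$
\frac1p\operatorname{tr}R_ng(S_n)\to\int g\delta\,dF,\qquad
\frac1p\operatorname{tr}R_n^{-1}S_ng(S_n)\to\int_{(0,\infty)}\lambda g\psi\,dF.\tag{2}
$$
These limits hold in probability, and also in $L^1$ because $\|S_n\|$ has bounded moments. The first shows that $\underline T\le\delta\le\overline T$ on the support of $F$. We extend $\delta$ to a continuous, eventually constant function on $[0,\infty)$ with the same bounds.

The optimal shrinkage gain of [13, Proposition 4] is
$$
J=\int\delta^{-1}dF.
$$
We write $d=|a|\sqrt J$, so that $d^2$ is the limiting output signal-to-interference ratio. For $\lambda>0$, define
$$
\mathcal Kg(\lambda)=g(\lambda)-\gamma\ \mathrm{p.v.}\!\int\frac{g(\lambda)-g(x)}{\lambda-x}\,\delta(x)\,dF(x).
$$
The constant in our accuracy bound is
$$
V=\frac1{\gamma J^2}\left[\int_{(0,\infty)}\lambda\delta\,\big(\mathcal K(\delta^{-2})\big)^2dF-\int\delta^{-2}dF\right].
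$$

Let $Z$ be standard circular complex Gaussian, and set
$$
Q(s,d)=\Pr\big[|\sqrt s\,Z+d|^2>t\big],\qquad c(d)=\partial_sQ(1,d).
$$
Thus $Q(1,0)=\alpha$ and $c(0)=\alpha t$. The density of $|Z+d|^2$ is $\Lambda_d(x)e^{-x}$, where
$$
\Lambda_d(x)=e^{-d^2}\sum_{j\ge0}\frac{(d^2x)^j}{(j!)^2}.
$$
For $k\ge0$, let $\beta_k(d)$ be the maximum of $\int_0^\infty\phi\Lambda_de^{-x}dx$ over measurable $\phi:(0,\infty)\to[0,1]$ satisfying
$$
\int_0^\infty(\phi(x)-\alpha)\,x^je^{-x}dx=0,\qquad j=0,\dots,k.\tag{3}
$$
Lemma 3 shows that the maximizer is the indicator of a set $\Omega_k$ that does not depend on $d>0$. In particular, $\Omega_0=(t,\infty)$ and $\beta_0(d)=Q(1,d)$.

**Definition 1.** A *detector* is a sequence of measurable functions $\varphi_n(X,\mu,y)\in[0,1]$. It may depend on $H$, $\gamma$, $\underline T$, and $\overline T$.

- It is *efficient* if, for every sequence in $\mathcal R$, we have $p_0^n\to\alpha$ in probability and $\mathbb Ep_a^n\to\beta_0(|a|\sqrt J)$ for all $a$.
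- It is *calibrated to order* $r>0$ if $p_0^n-\alpha=O_P(n^{-r})$ for every sequence in $\mathcal R$.
- Its *guaranteed power* at $d$ is the infimum of $\liminf_n\mathbb Ep_a^n$ over $\mathcal R$ and over all $a$ with $|a|\sqrt J=d$.

We denote by $B(r,d)$ the supremum of the guaranteed power over detectors calibrated to order $r$.

The following detectors attain our bounds.

**Definition 2.** Let $n_0=\lceil\sqrt n\,\rceil$. From the first $n-n_0$ training vectors, form a Hermitian estimator $\hat R$ with eigenvalues in $[\underline T,\overline T]$ such that
$$
p^{-1}\|\hat R-\delta(S_{n-n_0})\|_{\rm Fro}^2\to0
$$
in probability for every sequence in $\mathcal R$. Let $\hat\kappa$ be
$$
\frac{1}{n_0\operatorname{tr}\hat R^{-1}}\sum_{i>n-n_0}\|\hat R^{-1}x_i\|^2,
$$
clipped to $[\underline T/\overline T,\overline T/\underline T]$. Define
$$
\varphi_n^{(k)}=\mathbf 1\left\{\frac{|\mu'\hat R^{-1}y|^2}{\hat\kappa\,\mu'\hat R^{-1}\mu}\in\Omega_k\right\},\qquad
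\hat d=|a|\left(\frac{\mu'\hat R^{-1}\mu}{\hat\kappa}\right)^{1/2}.
$$

The choice $\hat R=\delta(S_{n-n_0})$ suffices for the theorem. Because no convergence rate is required, any consistent estimate of $\delta$, such as that of [6], may be substituted after clipping. The detector then does not use $H$.

**Theorem 1.** *Assume (H1)–(H4). Fix $a\in\mathbb C$ and let $d=|a|\sqrt J$.*

*(i) (Accuracy bound) Consider any efficient detector and any estimates $\hat p_n(X,\mu)\in[0,1]$. For every $(R_n)\in\mathcal R$, there are unitary matrices $O_n$ such that, under the covariances $O_nR_nO_n'$,*
$$
\liminf_n\ n\,\mathbb E(p_a^n-\hat p_n)^2\ge c(d)^2V.
$$
*For $a=0$ and $\hat p_n=\alpha$, the bound is $(\alpha\log\alpha)^2V$. Moreover, $V>0$ if and only if $H$ is not a point mass.*

*(ii) (Attainment) The detector $\varphi^{(0)}$ is efficient. For every sequence in $\mathcal R$, it satisfies*
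$$
n\,\mathbb E\big(p_a^n-Q(1,\hat d)\big)^2\to c(d)^2V.
$$

*(iii) (Power at faster rates) If $d>0$, $r>0$, and $k=\lceil2r\rceil-1$, then*
$$
B(r,d)=\beta_k(d),
$$
*and $\varphi^{(k)}$ attains this value. Further, $\beta_0(d)>\beta_1(d)>\cdots$ and $\beta_k(d)\to\alpha$ as $k\to\infty$.*

*(iv) (Threshold) Let $r\to\infty$, with $\alpha$ fixed and $d_r>0$. Then $B(r,d_r)\to\alpha$ if $\limsup d_r^2/r<4$, and $B(r,d_r)\to1$ if $\liminf d_r^2/r>4$.*

*Remark 1.* If the detector and the estimates are unitarily invariant, as shrinkage methods are, then (i) holds for every sequence in $\mathcal R$ without rotation. Gaussian data satisfy the hypotheses of [13], so the converses limit any improvement of its main theorem. We claim attainment only for Gaussian data.

*Remark 2.* For $k=1$ we have $\Omega_1=(0,\xi_0)\cup(\xi_1,\infty)$, where
$$
\xi_0e^{-\xi_0}=\xi_1e^{-\xi_1},\qquad 1-e^{-\xi_0}+e^{-\xi_1}=\alpha.
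$$
At $\alpha=10^{-6}$, the upper threshold rises from $13.8$ to $16.7$. Accuracy $n^{-0.51}$ costs exactly as much power as accuracy $n^{-1}$. These detectors raise some alarms at small filter outputs, and their purpose is to show that the converse is sharp.

*Remark 3.* Calibration here is two-sided. If one asks only that $p_0^n\le\alpha$ with probability tending to one, it suffices to multiply the threshold of $\varphi^{(0)}$ by $1+n^{-1/4}$, which costs no limiting power.

## III. Proofs

We assume (H1)–(H4) throughout, and abbreviate $R=R_n$ and $A=\delta(S_n)^{-1}$. Constants $C$ do not depend on $n$. Results proved for sample size $n$ apply equally to any sample sizes $N$ with $p/N\to\gamma$.

We begin with a standard fact about the sphere.

**Lemma 1.** *Let $D$ be a fixed Hermitian matrix and $U=\mu'D\mu-p^{-1}\operatorname{tr}D$. Then*
$$
\mathbb EU=0,\qquad
\mathbb EU^2=\frac{\|D\|_{\rm Fro}^2-p^{-1}(\operatorname{tr}D)^2}{p(p+1)},\qquad
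\mathbb EU^4\le\frac{C\|D\|^4}{p^2}.
$$

*Proof.* In an eigenbasis of $D$, the vector $(|\mu_i|^2)$ is Dirichlet$(1,\dots,1)$, which gives the two identities. The inequality follows from concentration of Lipschitz functions on the sphere [18, Theorem 5.1.4]. ∎

By Lemma 1 and (2), both $\mu'A\mu$ and $\mu'ARA\mu$ converge in probability to $J$. The next result identifies $V$ as a normalized estimation error.

**Proposition 1.** *For every sequence in $\mathcal R$,*
$$
p^{-1}\|ARA-A\|_{\rm Fro}^2\to\gamma J^2V
$$
*in probability. The limit is zero if and only if $H$ is a point mass.*

*Proof.* We first show that
$$
p^{-1}\operatorname{tr}\big(Rg(S_n)Rh(S_n)\big)\to\int_{(0,\infty)}\lambda\delta\,\mathcal Kg\,\mathcal Kh\,dF\tag{4}
$$
for real $g,h$ continuous on $[0,\infty]$.

Suppose that $g(\lambda)=(\lambda+\rho)^{-1}$ with $\rho>0$, and that $h$ has the same form. Then $\mathcal Kg=(1+\theta_g)g$, where $\theta_g=\gamma\int g\delta\,dF$. Let $g_i=g(S_n-x_ix_i'/n)$, and define $h_i$ likewise. The Sherman–Morrison formula gives
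$$
\frac1p\operatorname{tr}\big(Rh(S_n)S_ng(S_n)\big)
=\frac1n\sum_{i=1}^n\frac{p^{-1}x_i'g_iRh_ix_i}{(1+x_i'g_ix_i/n)(1+x_i'h_ix_i/n)}.
$$
Each normalized quadratic form has conditional variance $O(1/n)$ given the other columns, and the denominators are at least one. Replacing $g_i,h_i$ by $g(S_n),h(S_n)$ changes the conditional means by $O(1/n)$. The right side is therefore
$$
\frac{p^{-1}\operatorname{tr}(Rg(S_n)Rh(S_n))}{(1+\theta_g)(1+\theta_h)}+o_P(1).
$$
The left side tends to $\int\lambda gh\delta\,dF$ by (2). This proves (4) for these functions. Constant functions are handled in the same way, with the corresponding denominator equal to one.

The span of these functions is dense in $C[0,\infty]$ by Stone–Weierstrass. Both sides of (4) are bounded by $C\|g\|_\infty\|h\|_\infty$. For the right side, this follows from $L^2$ boundedness of the Hilbert transform, because the density of $F$ is bounded and compactly supported away from zero. Thus (4) holds in general.

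Now expand $\|ARA-A\|_{\rm Fro}^2$ and apply (2) and (4) with $g=h=\delta^{-2}$. This gives the stated limit.

If $H$ is a point mass at $\tau$, then (2) gives $\delta=\tau$ on the support of $F$, and the limit is zero. Conversely, suppose the limit is zero. Then $p^{-1}\|R^{-1}-A\|_{\rm Fro}^2\to0$, so (2) gives $\psi=1/\delta$ at $F$-almost every $\lambda>0$.

Take such a $\lambda$ with $\operatorname{Im}\underline m(\lambda)>0$, and put $w(\tau)=\tau\underline m/(1+\tau\underline m)$. Equation (1) and its imaginary part give
$$
1+\lambda\underline m=\gamma\int w\,dH,\qquad\gamma\int|w|^2dH=1.
$$
Consequently,
$$
0=\lambda(\psi-1/\delta)=\gamma-|1+\lambda\underline m|^2
=\gamma^2\left(\int|w|^2dH-\Big|\int w\,dH\Big|^2\right).
$$
So $w$ is $H$-almost surely constant. Since $w$ is injective, $H$ is a point mass. ∎

The next identity is a version of the cubic Hilbert-transform identity used for free Fisher information [19].

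**Lemma 2.** $\int_{(0,\infty)}\lambda\psi^2dF=J$.

*Proof.* Let
$$
\Psi(z)=\gamma^2zm^3-\gamma(1-\gamma)m^2=\gamma z\,\underline m\,m^2.
$$
This function is analytic in the upper half-plane and is $O(|z|^{-2})$ at infinity. On the real axis it is real off the support of $F$. On the positive part of the support, expanding with $\operatorname{Im}m=\pi F'$ gives
$$
\operatorname{Im}\Psi=\pi F'\,(\lambda\psi^2-1/\delta).
$$
If $\gamma<1$, then $\Psi$ is analytic at zero, and its integral over $\mathbb R$ vanishes. If $\gamma>1$, it has a simple pole at zero with residue
$$
\gamma(1-1/\gamma)^2\underline m(0)=F(\{0\})/\delta(0),
$$
and its principal-value integral is $i\pi$ times that residue. Taking imaginary parts proves the lemma in both cases. ∎

For the converses we randomize the covariance. An *invariant prior* is a probability law on $\mathcal R$ under which the law of each $R_n$ is invariant under unitary conjugation. Convergence in probability for every sequence in $\mathcal R$ implies convergence in probability under such a prior.

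In Propositions 2, 3, 5, and 6, expectations include the prior, and $y$ denotes a signal-free test vector. The rate $p_a^n$ is still computed conditionally on $R$.

**Proposition 2.** *Under an invariant prior, let $M=\mathbb E[R^{-1}\mid X,y]$ and $\Sigma_n=\mathbb E[R\mid X]$. Then*
$$
\mathbb E\|(M-A)y\|^2=o(p),\qquad
\mathbb E\|\Sigma_n-\delta(S_n)\|_{\rm Fro}^2=o(p).
$$

*Proof.* Let $\tilde S=(XX'+yy')/(n+1)$ and $\Theta=R^{-1}$. The posterior weights the prior by $(\det\Theta)^{n+1}\exp(-(n+1)\operatorname{tr}\Theta\tilde S)$. Hence $M$ is a unitarily equivariant function of $\tilde S$, and it is diagonal in an eigenbasis of $\tilde S$. Denote the paired eigenvalues of $\tilde S$ and $M$ by $\lambda_i$ and $M_i$. Exchangeability of the $n+1$ vectors gives
$$
\mathbb E\|My\|^2=\mathbb E\sum_i\lambda_iM_i^2.
$$

If $\lambda_i\le\lambda_j$, then $M_i\ge M_j$; compare [14]. To see this, work in the eigenbasis and symmetrize the posterior integral of $\Theta_{ii}-\Theta_{jj}$ over the transposition of $i$ and $j$. The integrand becomes a positive multiple of
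$$
(\Theta_{ii}-\Theta_{jj})\left(e^{(n+1)(\lambda_j-\lambda_i)(\Theta_{ii}-\Theta_{jj})}-1\right)\ge0.
$$

Partition $(0,\infty)$ into $K$ intervals $I_b$, each carrying the same mass $w=K^{-1}\int\lambda\,dF$ under $\lambda\,dF$. Put
$$
w_b=\frac1p\sum_{\lambda_i\in I_b}\lambda_i,\qquad
v_b=\frac1p\sum_{\lambda_i\in I_b}\lambda_iM_i.
$$
Then $w_b\to w$ in probability. Also, $v_b$ is the posterior mean of $p^{-1}\operatorname{tr}\Theta\tilde S\mathbf 1_{I_b}(\tilde S)$, so $v_b\to\int_{I_b}\lambda\psi\,dF$ in $L^1$ by (2).

By monotonicity, the oscillations of the $M_i$ within the $K$ blocks sum to at most $1/\underline T$. Therefore
$$
\frac1p\sum_i\lambda_iM_i^2\le\sum_b\frac{v_b^2}{w_b}+\frac{\max_bw_b}{\underline T^2},
$$
with empty blocks omitted. By Cauchy–Schwarz and Lemma 2, the limit of the right side is at most $J+w/\underline T^2$. The left side is at most $p^{-1}\operatorname{tr}\tilde S/\underline T^2$, so it is uniformly integrable. Letting $K\to\infty$ gives
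$$
\limsup p^{-1}\mathbb E\|My\|^2\le J.
$$

The tower property gives $\mathbb E[Myy'\mid X]=\mathbb E[\Theta yy'\mid X]=I$. Thus
$$
\mathbb E\|(M-A)y\|^2=\mathbb E\|My\|^2-2\mathbb E\operatorname{tr}A+\mathbb E\operatorname{tr}A^2R\le p\,(J-2J+J+o(1)).
$$
This is the first claim.

Finally, $I-A\Sigma_n=\mathbb E[(M-A)yy'\mid X]$. Cauchy–Schwarz, applied row by row, bounds its squared Frobenius norm by $\overline T\,\mathbb E[\|(M-A)y\|^2\mid X]$. The second claim follows because $\|A^{-1}\|\le\overline T$. ∎

We can now describe the limiting power of an arbitrary detector. Put $Z_n=\mu'Ay/\sqrt J$. Given $(R,X,\mu)$, this variable is Gaussian with variance tending to one in probability, so $Z_n\Rightarrow Z$. By tightness, every subsequence has a further subsequence along which
$$
(\varphi_n(X,\mu,y),Z_n)\Rightarrow(\Phi,Z)\tag{5}
$$
for some $\Phi\in[0,1]$. We call $\phi(x)=\mathbb E[\Phi\mid|Z|^2=x]$ the *limit test* of that subsequence.

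**Proposition 3.** *Under an invariant prior, let $\mathcal L_n(a)$ be the likelihood ratio of the observed data for amplitude $a$ against amplitude zero. Then*
$$
\mathbb E\mathcal L_n(a)^2\le e^{2|a|^2/\underline T}.\tag{6}
$$
*Along a subsequence satisfying (5), for every $|a|$, the average of $\mathbb Ep_a^n$ over the phase of $a$ converges to $\int_0^\infty\phi\Lambda_de^{-x}dx$.*

*Proof.* Given $R$ and $\mu$, the likelihood ratio has second moment $\exp(2|a|^2\mu'R^{-1}\mu)$. Its conditional mean given the observed data is $\mathcal L_n(a)$, so Jensen's inequality gives (6).

Let $q$ be the conditional density of $y$ given $X$, so that $\mathcal L_n(a)=q(y-a\mu)/q(y)$. Write $M=M(y)$, and put $y_u=y-ua\mu$ and $e(y)=\mu'(M(y)-A)y$. Differentiating the Gaussian mixture $q$ gives
$$
\frac{d}{du}\log q(y_u)=2\operatorname{Re}\big(\bar a\mu'M(y_u)y_u\big).
$$
Hence
$$
\log\mathcal L_n(a)=2\operatorname{Re}(\bar a\mu'Ay)-|a|^2\mu'A\mu+\int_0^12\operatorname{Re}(\bar a\,e(y_u))\,du.
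$$
Since $\mu$ is independent of $(X,y)$, Proposition 2 gives $\mathbb E|e(y)|^2\to0$. By (6),
$$
\mathbb E|e(y_u)|=\mathbb E\big[|e(y)|\mathcal L_n(-ua)\big]\to0
$$
uniformly in $u\in[0,1]$. It follows that
$$
\log\mathcal L_n(a)=2\sqrt J\operatorname{Re}(\bar aZ_n)-d^2+o_P(1).
$$
Using (5) and the uniform integrability supplied by (6), we get
$$
\mathbb Ep_a^n=\mathbb E[\varphi_n\mathcal L_n(a)]\to\mathbb E\left[\Phi\,e^{2\sqrt J\operatorname{Re}(\bar aZ)-d^2}\right].
$$
The phase average of the exponential is $\Lambda_d(|Z|^2)$. ∎

The next two lemmas solve the scalar problem (3).

**Lemma 3.** *For each $k$, there are points $0<\xi_0<\dots<\xi_k$ such that the indicator of*
$$
\Omega_k=\Big\{x>0:\prod_{i=0}^k(x-\xi_i)>0\Big\}
$$
*is the almost everywhere unique maximizer defining $\beta_k(d)$, for every $d>0$. In particular, $\beta_{k+1}(d)<\beta_k(d)$.*

*Proof.* Small bounded perturbations of $\phi\equiv\alpha$ show that the prescribed moments lie in the interior of the set of attainable moments. Fix $d>0$. By the generalized Neyman–Pearson lemma [7, Theorem 3.6.1], there are a feasible $\phi$ and a polynomial $P$ of degree at most $k$ such that $\phi=1$ where $\Lambda_d>P$ and $\phi=0$ where $\Lambda_d<P$.

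The function $\Lambda_d-P$ tends to infinity and has a positive derivative of order $k+1$. It therefore has at most $k+1$ zeros. On the other hand, $\phi-\alpha$ changes sign at least $k+1$ times. Otherwise a polynomial of degree at most $k$ would share its sign, contradicting (3). Thus $\phi$ has the stated form.

For any $d>0$, let $P_d$ be the polynomial of degree at most $k$ interpolating $\Lambda_d$ at these points. By the interpolation remainder formula, $\Lambda_d-P_d$ has the sign of $\prod_i(x-\xi_i)$. Every feasible $\phi$ then satisfies
$$
\int(\mathbf 1_{\Omega_k}-\phi)\Lambda_de^{-x}dx=\int(\mathbf 1_{\Omega_k}-\phi)(\Lambda_d-P_d)e^{-x}dx\ge0,
$$
with equality only if $\phi=\mathbf 1_{\Omega_k}$ almost everywhere. Taking $\phi=\mathbf 1_{\Omega_{k+1}}$ gives the strict inequality. ∎

We use the following properties of the Laguerre polynomials $L_j$, which are orthonormal for $e^{-x}dx$ [16, Sections 5.1 and 7.21]:
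$$
\sum_{j\ge0}L_j(x)(-z)^j=\frac{e^{xz/(1+z)}}{1+z}\quad(|z|<1),\tag{7}
$$
$$
\sum_{j\ge0}\frac{(-w)^j}{j!}L_j(x)=e^{-w}\sum_{j\ge0}\frac{(wx)^j}{(j!)^2},\qquad|L_j(x)|\le e^{x/2}\quad(x\ge0).\tag{8}
$$

**Lemma 4.** *Let $k\to\infty$ and $d_k>0$. Then $\beta_k(d_k)\to\alpha$ if $\limsup d_k^2/k<2$, and $\beta_k(d_k)\to1$ if $\liminf d_k^2/k>2$.*

*Proof.* Write $d=d_k$ and $\ell_j(x)=e^{-x}L_j(2x)$. The functions $\sqrt2\,\ell_j$ are orthonormal in $L^2(0,\infty)$, and $|\ell_j|\le1$. Cauchy's estimate in (7) gives, for $0<\rho<1$,
$$
|\ell_j(x)|\le\frac{\rho^{-j}}{1-\rho}\exp\left(-x\,\frac{1-\rho}{1+\rho}\right).\tag{9}
$$
Combining the two bounds, with $\rho=1/2$, yields $\|\ell_j\|_1\le6(j+1)$.

Let $\pi_j$ be the Poisson probabilities with mean $d^2/2$. By (8),
$$
\Lambda_d(x)e^{-x}=\sum_{j\ge0}(-1)^j\pi_j\ell_j(x).
$$
Integrate this against $\mathbf 1_{\Omega_k}-\alpha$. The terms with $j\le k$ vanish by (3), so
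$$
0\le\beta_k(d)-\alpha\le6\sum_{j>k}(j+1)\pi_j.
$$
A Chernoff bound proves the first assertion.

For the second, put $f=\Lambda_de^{-x}$ and $W=P_de^{-x}$. By (3) and the proof of Lemma 3,
$$
\beta_k(d)=\int_0^\infty\big[(f-W)_++\alpha W\big]dx.
$$
The integrand is at least $\min(\alpha,1-\alpha)|W|$, so $\|W\|_1\le1/\min(\alpha,1-\alpha)$. The integrand is also at least $f-|W|$.

Choose $b$ with $2<b<\liminf d_k^2/k$. Since the integrand is nonnegative,
$$
\beta_k(d)\ge\Pr[|Z+d|^2>bk]-\int_{bk}^\infty|W|\,dx.
$$
The probability tends to one. The function $W$ is a combination of $\ell_0,\dots,\ell_k$ with coefficients of modulus at most $2\|W\|_1$. Since $b>2$, we can choose $\rho$ near one so that $b(1-\rho)/(1+\rho)>\log(1/\rho)$. Then (9) shows that the last integral tends to zero. ∎

For any $\phi$ with values in $[0,1]$, define
$$
\Gamma_\phi(s)=\int_0^\infty\phi(x)\,s^{-1}e^{-x/s}dx.
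$$
This is the rejection probability of $\phi$ when the filter output has mean zero and variance $s$. By (7) and scaling,
$$
\Gamma_\phi^{(j)}(s)=\frac{(-1)^jj!}{s^j}\int_0^\infty\phi(sx)L_j(x)e^{-x}dx,\qquad|\Gamma_\phi^{(j)}(s)|\le\frac{j!}{s^j}.\tag{10}
$$
Thus (3) holds if and only if $\Gamma_\phi(1)=\alpha$ and the first $k$ derivatives of $\Gamma_\phi$ vanish at $1$.

We now analyze the detectors of Definition 2.

**Proposition 4.** *For every sequence in $\mathcal R$ and every $a$, the detector $\varphi^{(k)}$ satisfies $p_a^n\to\beta_k(d)$ in probability and*
$$
p_0^n-\alpha=O_P(n^{-(k+1)/2}).
$$
*For $k=0$, it also satisfies $n\,\mathbb E(p_a^n-Q(1,\hat d))^2\to c(d)^2V$.*

*Proof.* Put
$$
\hat A=\hat R^{-1},\qquad\kappa=\frac{\operatorname{tr}\hat A^2R}{\operatorname{tr}\hat A},\qquad D=\hat AR\hat A-\kappa\hat A.
$$
The matrix $D$ is traceless and has bounded norm. By (2), Lemma 1, and Proposition 1, in probability,
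$$
\kappa\to1,\qquad\mu'\hat A\mu\to J,\qquad p^{-1}\|D\|_{\rm Fro}^2\to\gamma J^2V.
$$

Given $\hat R$, the unclipped version of $\hat\kappa$ has mean $\kappa$ and variance
$$
\frac{\operatorname{tr}[(\hat A^2R)^2]}{n_0(\operatorname{tr}\hat A)^2}\le\frac C{n_0p}.
$$
The clipping interval contains $\kappa$, so $n\,\mathbb E(\hat\kappa-\kappa)^2\to0$. In particular, $\hat d\to d$ in probability.

Given $(X,\mu)$, the test statistic has the law of $|\sqrt s\,Z+\hat d|^2$, where
$$
s=\frac{\mu'\hat AR\hat A\mu}{\hat\kappa\,\mu'\hat A\mu},\qquad
s-1=\frac{\mu'D\mu}{\hat\kappa\,\mu'\hat A\mu}+\frac{\kappa-\hat\kappa}{\hat\kappa}.
$$
By Lemma 1, $\sqrt n(s-1)-\sqrt n\,\mu'D\mu/J\to0$ in $L^2$. Hence $n(s-1)^2$ is uniformly integrable, and its mean tends to $V$.

Since $(s,\hat d)\to(1,d)$, we have $p_a^n\to\beta_k(d)$. Since $p_0^n=\Gamma_{\mathbf 1_{\Omega_k}}(s)$, Taylor's theorem and (10) give the calibration rate.

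For $k=0$, the mean value theorem gives
$$
p_a^n-Q(1,\hat d)=(c(d)+o_P(1))(s-1).
$$
The first factor is bounded, because $(s,\hat d)$ stays in a compact subset of $(0,\infty)\times[0,\infty)$. The last assertion follows. ∎

An efficient detector turns out to differ from a matched filter by $o(1)$. This alone does not prove (i), because a small modification might cancel an error of order $n^{-1/2}$. We exclude such cancellation with a martingale in the sample size.

**Proposition 5.** *Under any invariant prior, every efficient detector and all estimates $\hat p_n(X,\mu)\in[0,1]$ satisfy*
$$
\liminf_n n\,\mathbb E(p_a^n-\hat p_n)^2\ge c(d)^2V.
$$

*Proof.* We may assume $V>0$. Let $\varphi_n^*=\mathbf 1\{|\mu'Ay|^2>tJ\}$.

By efficiency and Proposition 3, every limit test has size $\alpha$ and power $\beta_0$. By Lemma 3, it equals $\mathbf 1_{(t,\infty)}$. Since $0\le\Phi\le1$, this forces $\Phi=\mathbf 1\{|Z|^2>t\}$ in (5). Therefore $\varphi_n-\varphi_n^*\to0$ in probability. By (6),
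$$
\Delta:=(\varphi_n-\varphi_n^*)(X,\mu,y+a\mu)
$$
satisfies $\varepsilon_n:=(\mathbb E\Delta^2)^{1/2}\to0$.

Introduce further training vectors $x_{n+1},x_{n+2},\dots$, which the detector does not see. The matrices $\Sigma_N=\mathbb E[R\mid x_1,\dots,x_N]$ form a martingale with squared Frobenius norm at most $p\overline T^2$. Let $n_1=\lceil\varepsilon_nn+\sqrt n\,\rceil=o(n)$. By orthogonality of increments, there is a nonrandom $N\in[n,n+n_1)$ such that
$$
\mathbb E\|\Sigma_{N+1}-\Sigma_N\|_{\rm Fro}^2\le p\overline T^2/n_1.\tag{11}
$$

By Proposition 2, both $p^{-1}\mathbb E\|\Sigma_N\|_{\rm Fro}^2$ and $p^{-1}\mathbb E\|\Sigma_n\|_{\rm Fro}^2$ tend to $\int\delta^2dF$. Their difference is $p^{-1}\mathbb E\|\Sigma_N-\Sigma_n\|_{\rm Fro}^2$. Hence
$$
\mathbb E\|\Sigma_N-\delta(S_n)\|_{\rm Fro}^2=o(p).\tag{12}
$$

Define
$$
D=A(R-\Sigma_N)A,\qquad b=p^{-1}\operatorname{tr}D,\qquad U=\mu'D\mu-b.
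$$
Then
$$
\mathbb E[U\mid x_1,\dots,x_N,\mu]=0.\tag{13}
$$
By (2), (12), Proposition 1, and Lemma 1,
$$
\mathbb Eb^2\to0,\qquad n\,\mathbb EU^2\to J^2V,\qquad n^2\,\mathbb EU^4\le C.\tag{14}
$$

We first show that $\Delta$ is nearly uncorrelated with $U$. Conditioning $U$ on $(x_1,\dots,x_N,y,\mu)$ replaces $R$ in its definition by $\mathbb E[R\mid x_1,\dots,x_N,y]$. Since $y$ and $x_{N+1}$ are exchangeable, Lemma 1 and (11) bound the second moment of this conditional mean by $C/(pn_1)$. The variable $\Delta$ is a function of the conditioning variables. Therefore
$$
|\mathbb E[\Delta U]|\le\frac{C\varepsilon_n}{\sqrt{pn_1}}=o(1/n).\tag{15}
$$

Next we compute the contribution of $\varphi_n^*$. Put
$$
v=\mu'ARA\mu,\qquad\hat v=\mu'A\Sigma_NA\mu,\qquad\omega=\mu'A\mu,
$$
so that $v=\hat v+b+U$. The conditional rate of $\varphi_n^*$ at amplitude $a$ is
$$
g(v,\omega)=Q(v/J,|a|\omega/\sqrt J).
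$$
The pair $(v,\omega)$ lies in a fixed compact subset of $(0,\infty)^2$. We modify $g$ outside a neighborhood of that set so that it is smooth on $\mathbb R^2$ with bounded derivatives.

Decompose
$$
g(v,\omega)=g(\hat v,\omega)+\big[g(\hat v+b,\omega)-g(\hat v,\omega)\big]+\big[g(v,\omega)-g(v-U,\omega)\big],
$$
and consider the expectation of each term multiplied by $U$.

- The first term contributes zero, by (13).
- Given $R$ and all training vectors, the second term is a $C|b|$-Lipschitz function of $(\hat v,\omega)$. By Lemma 1, its conditional variance is at most $Cb^2/p$. Under the same conditioning, $U$ has mean zero and variance at most $C/p$. The contribution is therefore at most $C\,\mathbb E|b|/p=o(1/n)$ in modulus.
- The third term equals $(c(d)/J+o_P(1))U$, with a bounded first factor, because $(v,\omega,U)\to(J,J,0)$ in probability. By (14), its contribution is $(c(d)JV+o(1))/n$.

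Given $(R,x_1,\dots,x_N,\mu)$, the vector $y$ is still centered Gaussian with covariance $R$. Hence $\mathbb E[p_a^nU]=\mathbb E[g(v,\omega)U]+\mathbb E[\Delta U]$. Also $\mathbb E[\hat p_nU]=0$ by (13). Together with (15), this gives
$$
n\,\mathbb E[(p_a^n-\hat p_n)U]\to c(d)JV.
$$
Cauchy–Schwarz and (14) complete the proof. ∎

The remaining converse rests on one observation. Replacing $R$ by $R+u\mu\mu'$ has the same effect on the test vector as adding a target with Gaussian amplitude of variance $u$. When $u$ is smaller than $n^{-1/2}$, the training data cannot reveal this replacement. Accurate calibration therefore forces the power function to be flat at zero.

**Proposition 6.** *There is an invariant prior under which every limit test of every detector calibrated to an order $r>k/2$ satisfies (3).*

*Proof.* Take $(T_n)\in\mathcal R$ with eigenvalues in the support of $H$. Let $O$ be Haar unitary. Independently, let $G$ be Hermitian with density proportional to
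$$
e^{-p\operatorname{tr}G^2/2}\,\mathbf 1\{\|G\|\le3\}.
$$
This is a GUE matrix conditioned on an event of probability tending to one, and $\|G\|\to2$ in probability. Draw these matrices independently for each $n$, and put
$$
R=OT_nO'+\eta_nG,\qquad\eta_n=\frac{\eta}{\log(n+2)},\qquad h=\frac{\eta_n}{\sqrt p}.
$$
For a small enough fixed $\eta>0$, Weyl's inequality shows that every realization lies in $\mathcal R$. This defines an invariant prior.

For $u\ge0$, let $g_n(u)$ be the integral of $\varphi_n(X,\mu,\cdot)$ against the centered Gaussian law with covariance $R+u\mu\mu'$. The training data retain covariance $R$.

Put $\theta=\mu'R^{-1}\mu$. The likelihood ratio of that law against the case $u=0$ depends on $y$ only through $|\mu'R^{-1}y|^2/\theta$, which is exponential with mean $1+u\theta$. Therefore $g_n(u)=\Gamma_{\tilde\phi}(1+u\theta)$ for a random function $\tilde\phi$ with values in $[0,1]$. By (10),
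$$
|g_n^{(j)}(u)|\le j!/\underline T^{\,j}\qquad(u\ge0).\tag{16}
$$

We have $g_n(0)=p_0^n$ and $n^{-r}=o(h^k)$. Calibration thus gives $g_n(0)-\alpha=o_P(h^k)$. We claim that
$$
g_n(jh)-\alpha=o_P(h^k),\qquad j=0,\dots,k.\tag{17}
$$

Let $G_j=G+jp^{-1/2}\mu\mu'$. The variable $g_n(jh)$ is the same function of $(O,G_j,\mu,X)$ as $g_n(0)$ is of $(O,G,\mu,X)$. The event $\|G_j\|\le3$ has probability tending to one. Restricted to this event, the law of the first tuple has a density with respect to the law of the second. That density is at most $D_1D_2$, where
$$
D_1=\exp\big(j\sqrt p\,\mu'G\mu-j^2/2\big),
$$
and $D_2$ is the likelihood ratio of $X$ for covariance $R-jh\mu\mu'$ against covariance $R$.

For an unconditioned GUE matrix, $\sqrt p\,\mu'G\mu$ is standard real normal. Hence $\mathbb ED_1^2\le(1+o(1))e^{j^2}$. A direct Gaussian integral gives
$$
\mathbb E[D_2^2\mid O,G,\mu]=(1-j^2h^2\theta^2)^{-n}.
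$$
This tends to one uniformly, since $nh^2\to0$. The density is therefore bounded in $L^2$. By Cauchy–Schwarz, events of vanishing probability for the second tuple also have vanishing probability for the first. This proves (17).

Taylor's theorem, (16), and (17) give
$$
g_n(0)-\alpha+\sum_{i=1}^kj^i\,\frac{h^ig_n^{(i)}(0)}{i!}=o_P(h^k),\qquad j=0,\dots,k.
$$
Inverting this fixed Vandermonde system shows that $g_n^{(i)}(0)\to0$ in probability for $1\le i\le k$. By (16), the convergence also holds in mean.

Finally, $\mathbb Eg_n(u)$ is the average of $\mathbb Ep_a^n$ over a circular Gaussian amplitude $a$ of variance $u$. Along a subsequence with limit test $\phi$, Proposition 3 and bounded convergence give
$$
\mathbb Eg_n(u)\to\Gamma_\phi(1+uJ),\qquad u\ge0.
$$
By (16) and Arzelà–Ascoli, the derivatives converge as well, uniformly on $[0,1]$. Hence $\Gamma_\phi(1)=\alpha$, and the first $k$ derivatives of $\Gamma_\phi$ vanish at $1$. By (10), this is (3). ∎

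It remains to assemble these results.

*Proof of Theorem 1.* For (i), apply Proposition 5 to the prior obtained by conjugating the given $R_n$ with Haar unitary matrices. For each $n$, choose a unitary $O_n$ whose mean squared error is at least the Haar average. The assertion about $V$ is in Proposition 1.

Part (ii) is the case $k=0$ of Proposition 4.

For (iii), note that $k/2<r\le(k+1)/2$. Proposition 4 shows that $\varphi^{(k)}$ is calibrated to order $r$ and has guaranteed power $\beta_k(d)$. Conversely, take any detector calibrated to order $r$, and use the prior of Proposition 6. By Fatou's lemma, its guaranteed power is at most the lower limit of its power averaged over this prior and over the phase of $a$. By Proposition 3, that lower limit is at most $\int\phi\Lambda_de^{-x}dx$ for a limit test $\phi$. Proposition 6 shows that $\phi$ satisfies (3), so the integral is at most $\beta_k(d)$. Strict decrease follows from Lemma 3, and convergence to $\alpha$ follows from Lemma 4.

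Part (iv) follows from (iii) and Lemma 4, since $k/r\to2$. ∎
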